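# On the Limits of Token-wise Covariant Obfuscation: Noise, Forwarding, or Public-Key Encryption

Claude

*Autonomous unpublished manuscript*

## Abstract

Covariant obfuscation transforms a language model and its prompts under one secret key. It aims at a better privacy–accuracy trade-off than noisy prompts can give, without public-key cryptography. We show what this approach can achieve when tokens from a fixed vocabulary are encoded independently and the server knows some plaintext. The model transformation and the encoding are otherwise arbitrary, and the scheme may leak and err.

Unless infinitely-often public-key encryption exists, every such scheme with $s$-bit replies is matched by a *noise-and-forward* scheme, on every samplable task and up to any constant loss of accuracy. There, the server sees a noisy copy of the prompt, returns $O(s)$ bits, and forwards at most $s/(\kappa\log\lambda)$ original tokens unread. Here $\lambda$ is the security parameter and $\kappa$ is any constant. The real server can compute the noisy copy efficiently, though the strategy that uses it may be inefficient. For $s=O(\log\lambda)$ the result is unconditional and needs no forwarding. Conversely, one-way functions realize every efficient noise-and-forward scheme with $\omega(\log\lambda)$ bits per forwarded token.

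As a special case, secret-key homomorphic evaluation of *any* Boolean function that depends on all its $\ell$ inputs, with $O(\ell\log\lambda)$ output bits, implies public-key encryption. All algorithms and adversaries are non-uniform.

## 1 Introduction

A client who sends prompts to a hosted large language model (LLM) discloses them to the host. Homomorphic encryption prevents this, but it is slow. Data-only obfuscation replaces each token by a noisy one, which is fast but costs accuracy. Lin et al. [1] proposed a third route, *covariant obfuscation*, in which the client transforms the model once so that it runs directly on secretly encoded tokens. Their system AloePri has three features that suit deployment:

1. **Token-wise Encoding.** Each token is encoded separately.
2. **Short Replies.** The client decodes a reply that can be much shorter than the prompt.
3. **Key Reuse.** One transformed model serves many prompts, some of whose text may be public.

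The case for covariant obfuscation is that the key buys privacy which noise alone cannot buy at the same accuracy. The evidence so far concerns individual designs. Gu et al. [2] break AloePri and two related schemes, and evaluate a repair empirically. This leaves open whether a better design exists. Fully homomorphic encryption has all three features, so the real question is what is possible *without public-key tools*.

Two things are plainly possible. The client can show the server a noisy prompt. It can also attach symmetric encryptions of the true tokens, a few of which the server sends back.

In this paper we prove that, for a fixed vocabulary, nothing else is possible in the sense of Theorem 1. The proof does not inspect the architecture or the weight transformation. Our contributions are as follows.

- We show that every token-wise scheme collapses to noise and forwarding under known plaintext, or else yields infinitely-often public-key encryption. Any constant advantage in accuracy suffices. For logarithmic replies, the collapse is unconditional and is to noise alone. (Sections 4 and 5)
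- We give a converse from one-way functions. For efficient strategies, it matches the number of forwarded tokens up to an arbitrarily slowly growing factor. (Section 4)
- We show that the collapse preserves metric privacy budgets. For retrieval from a long enough context, any constant budget and any constant advantage over guessing imply standard public-key encryption. We also extend Rothblum's theorem [3] from parity to all Boolean functions, with a tight output length. (Section 6)
- We show, assuming one-way functions, that the collapse can fail if the vocabulary grows or if tokens share randomness. (Section 7)

## 2 Related Works

### 2.1 Methods based on Obfuscation

Data-only methods such as SANTEXT [4] perturb tokens under metric differential privacy [5]. Lin et al. [1] introduce covariant obfuscation and argue for a smaller privacy budget than data-only obfuscation consumes. Our results do not contradict their privacy theorem. Its metric only compares texts related by a relabelling of the vocabulary, and two different texts that share a prefix containing every token are not so related.

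The attack of [2] exploits the algebra of particular weight transformations and needs no known plaintext. We use known plaintext and cover all weight transformations.

### 2.2 Results based on Cryptography

**Homomorphic Encryption.** Rothblum [3] turned compact secret-key homomorphic encryption for parity into public-key encryption, by publishing ciphertexts with their plaintexts. We reuse this idea. Bogdanov and Lee [6] studied evaluation of sensitive functions and its consequences for provable security.

The closest work is by Ishai, Kushnir and Rothblum [7]. They obtain lossy public-key encryption from a secret-key scheme that helps to solve a communication problem with less communication than is otherwise possible. These works start from secure encryption and give sufficient conditions. Theorem 1 allows arbitrary leakage, treats every samplable task, and describes what remains when public-key encryption does not follow.

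**Techniques.** Lemma 1 adapts the competition of forecasters of Haitner et al. [8] to two messages and long outputs. Lemma 2 is a keyed form of leakage simulation and multicalibration [9, 10, 11]. Lemma 3 uses the partition method of query-to-communication lifting [12] and a second-moment calculation like that in [13]. It has to work with leaky ciphertexts that are correlated with their labels. We prove all three lemmas in full.

## 3 Preliminaries

### 3.1 System Model

The vocabulary is $V=\{1,\dots,n\}$, for a constant $n\ge2$. A prompt is $x\in V^\ell$. A *task* is an efficiently samplable distribution of pairs $(x,r)$, where $r\in\{0,1\}^b$ is a reference answer. For example, $r$ may be a benchmark label or the plaintext model's whole response. The lengths $\ell,b,s$ are polynomially bounded in $\lambda$.

### 3.2 Threat Model

The server is honest but curious and holds the transformed model. It also has *known plaintext*: polynomially many fresh encodings of each token at each position. If the encoder ignores positions, one long public text suffices.

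### 3.3 Notations and Tools

*Efficient* means computable by randomized circuits of size $\mathrm{poly}(\lambda)$. We let circuits sample from rational distributions, since using fair coins instead changes probabilities negligibly. PKE means efficient, semantically secure public-key encryption. In io-PKE, correctness and security need only hold along one infinite set of $\lambda$. TV is total variation distance, and $\log$ has base 2.

**Fact 1 (Holenstein–Renner [14]).** Let $\alpha>0$ and $0\le\beta<\alpha^2$ be constants. Suppose an efficient public-key scheme decrypts a uniform bit correctly with probability at least $(1+\alpha)/2$. Suppose every efficient adversary guesses that bit with probability at most $(1+\beta)/2$ for large $\lambda$. Then PKE exists.

The reduction is black-box and treats each $\lambda$ separately. Hence the same hypotheses along an infinite set give io-PKE.

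**Fact 2 (Goldreich–Levin [15], Kushilevitz–Mansour [16]).** Given a circuit $\varphi:\{0,1\}^b\to\{\pm1\}$ and a constant $\gamma>0$, one can efficiently output a sparse vector that, with probability at least $1-\gamma$, is within $\gamma/2$ of the Fourier transform $\hat\varphi$ in every coordinate.

**Fact 3 (multiplicative weights [17]).** Let $u_1,\dots,u_H\in[-1,1]^n$ and $0<\beta\le1/2$. Define distributions $p_t(v)\propto\prod_{t'<t}(1+\beta u_{t'}(v))$. Then for every $v$,
$$\sum_t\big(u_t(v)-\langle p_t,u_t\rangle\big)\le\beta H+(\ln n)/\beta .$$

## 4 Token-wise Covariant Obfuscation

### 4.1 Definitions

**Definition 1.** A *token-wise scheme* $C$ with $s$-bit replies consists of four efficient algorithms:

- $\mathsf{Setup}$ outputs a key $k$ and a transformed model $\tilde\theta$.
- The client sends $c_i\leftarrow\mathsf{Enc}_k(i,x_i)$ for each $i$, using fresh independent coins.
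- The server replies $m\leftarrow\mathsf{Eval}(\tilde\theta,c_1,\dots,c_\ell)\in\{0,1\}^s$.
- The client outputs $y\leftarrow\mathsf{Dec}_k(m)$.

Its accuracy on a task is $\mathrm{acc}(C)=\Pr[y=r]$, where $(x,r)$ is independent of the setup.

These algorithms play the roles of $\phi_\Theta,\phi_X,\tilde f,\psi_Y$ in [1]. The definition covers AloePri, with or without token-by-token perturbation. It also covers encodings into long vectors. $\mathsf{Eval}$ may include a whole autoregressive generation.

**Definition 2 (noise and forward).** A *channel* $W$ gives a distribution $W_i(\cdot|v)$ on a finite set $Z$ for each position $i$ and token $v$. The server sees independent noisy tokens $z_i\sim W_i(\cdot|x_i)$.

In a *$(t,q)$-strategy*, the server maps $z$ to a $t$-bit message and a set $I$ of at most $q$ positions. The client answers from the message, $I$, and the true tokens $x_I$.

$\mathrm{Val}_{t,q}(W)$ is the best accuracy of such a strategy, with no bound on computation. Shared randomness does not increase it.

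The case $q=0$ is data-only obfuscation, with the model optimally adapted to the noise.

**Definition 3 (distiller).** A *distiller* is an efficient algorithm that receives $\tilde\theta$ and known plaintext. It outputs a circuit $h$ with values in a set $Z$ of polynomial size. Its channel is
$$W^h_i(z|v)=\Pr\big[h(i,\mathsf{Enc}_k(i,v))=z\big].$$
This channel is random, since it depends on $k$ and $h$.

By applying $h$ to an encoded prompt, the real server obtains an exact sample of the noisy prompt under $W^h$. It can also estimate $W^h$ to any inverse-polynomial precision. So $C$ reveals everything that this noisy prompt reveals.

### 4.2 Main Theorems

Fix a token-wise scheme $C$ and a task. For a constant $\kappa\ge1$, put $q=\lfloor s/(\kappa\log\lambda)\rfloor$.

**Theorem 1 (Collapse Theorem).** *Suppose that io-PKE does not exist, or that $s=O(\log\lambda)$. For all constants $\delta>0$ and $\kappa\ge1$, there is a distiller such that, for all large $\lambda$,*
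$$\mathrm{acc}(C)\le\mathbb E\big[\mathrm{Val}_{4s,q}(W^h)\big]+\delta .$$

When $s=O(\log\lambda)$, a large $\kappa$ gives $q=0$. For one-bit answers, a larger gap yields standard PKE.

**Theorem 2 (Large Gaps).** *Let $b=1$, and fix constants $\kappa\ge1$, $\alpha>0$ and $0\le\beta<\alpha^2$. Suppose that $\mathrm{acc}(C)\ge(1+\alpha)/2$. Suppose also that every distiller has $\mathbb E[\mathrm{Val}_{4s,q}(W^h)]\le(1+\beta)/2$ for large $\lambda$. Then PKE exists.*

**Theorem 3 (Converse).** *Assume one-way functions, and let $\omega(\log\lambda)\le\nu\le\lambda$. Every efficient $(t,q)$-strategy over an efficiently samplable channel is realized, with equal accuracy, by a token-wise scheme with replies of $t+O(q\nu)$ bits. The server's view of polynomially many prompts can be simulated from the noisy prompts alone, up to computational indistinguishability.*

Theorem 3 is proved in Appendix E.

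## 5 The Reduction

### 5.1 Overview

We turn $C$ into a two-message exchange in which the key holder publishes a table of labelled ciphertexts. The proof then has three steps.

1. Without io-PKE, an eavesdropper answers the task almost as well as the key holder.
2. The server learns a token predictor whose simulated labels serve this eavesdropper almost as well as the true labels.
3. With simulated labels, the reply conveys only the noisy prompt and a few true tokens.

Let $\eta\le1/2$ be the reciprocal of a constant integer. Set
$$\xi=\frac\eta\ell,\qquad B=\frac n\xi,\qquad R=\frac{B\ell}{\eta^2},\qquad Z=\{0,\dots,B\}^V,$$
$$N=R\lambda^{2\kappa},\qquad M=N|Z|B^2 .$$
These quantities and $|Z|$ are polynomially bounded because $n$ is constant.

Increasing $\kappa$ only decreases $\mathrm{Val}_{4s,q}$. We may therefore take $\kappa$ to be an integer with $2R|Z|B^2\le\lambda^\kappa$. Then $\lceil\log M\rceil\le3\kappa\log\lambda$.

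### 5.2 The Table Exchange

1. Bob runs $\mathsf{Setup}$. For $i\le\ell$ and $j\le M$, he draws a uniform label $a_{ij}\in V$ and $c_{ij}\leftarrow\mathsf{Enc}_k(i,a_{ij})$. He sends $\tilde\theta$ and the table $\mathsf T=(a_{ij},c_{ij})$.
2. Alice samples $(x,r)$. For each $i$ she picks $J_i$ uniformly from $\{j:a_{ij}=x_i\}$, or $J_i=1$ if this set is empty. She sends $m\leftarrow\mathsf{Eval}(\tilde\theta,c_{1J_1},\dots,c_{\ell J_\ell})$.
3. Bob outputs $y\leftarrow\mathsf{Dec}_k(m)$.

The transcript is $\mathsf{tr}=(\tilde\theta,\mathsf T,m)$. If every row contains every label, Alice's ciphertexts are distributed as a fresh encoding of $x$. Hence
$$\Pr[y=r]\ge\mathrm{acc}(C)-\ell n\,e^{-M/n}.\tag{1}$$

**Lemma 1 (Public Decoding).** *If io-PKE does not exist, or if $s=O(\log\lambda)$, then some efficient $D$ satisfies $\Pr[D(\mathsf{tr})=r]\ge\Pr[y=r]-\eta$ for all large $\lambda$.*

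The proof is in Appendix A.

### 5.3 Offline Distillation

Fix an efficient $D$, and condition on $(k,\tilde\theta)$. Let $P_i$ be the law of the encoding of a uniform token at position $i$.

A *predictor* $g$ maps $(i,c)$ to a distribution $(g_v(i,c))_{v\in V}$. A *$g$-table* has independent entries, with $c_{ij}\sim P_i$ and then $a_{ij}\sim g(i,c_{ij})$. Let $A_{\rm real}$ and $A_g$ be the probabilities that $D$ outputs $r$ when Alice answers a real table and a $g$-table, respectively.

Round the predictor to $h(i,c)=(\lfloor Bg_v(i,c)\rfloor)_{v\in V}\in Z$. The channel that $g$ predicts, and its calibration error, are
$$\overline W_i(z|v)=n\,\mathbb E_{c\sim P_i}\big[\mathbf 1[h(i,c)=z]\,g_v(i,c)\big],$$
$$\mathrm{cal}(g)=\sum_{i,z,v}\big|W^h_i(z|v)-\overline W_i(z|v)\big| .$$

**Lemma 2 (Distillation).** *An efficient algorithm, given $\tilde\theta$ and known plaintext, outputs a circuit for a predictor $g$ such that*
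$$\mathbb E\big[A_{\rm real}-A_g+\mathrm{cal}(g)/\xi\big]\le2\eta .$$

The proof is in Appendix B. The precision of $g$ depends on $M$, whereas the rounding scale $B$ does not. This lets the table contain many ciphertexts with the same rounded prediction.

### 5.4 Online Simulation

**Lemma 3 (Lifting).** *For all large $\lambda$, every $(k,\tilde\theta)$ and every predictor with $\mathrm{cal}(g)\le\xi$,*
$$A_g\le\mathrm{Val}_{4s,q}(W^h)+7\eta .$$

The proof is in Appendix C.

### 5.5 Accuracy Analysis

If $\mathrm{cal}(g)>\xi$, then $A_g-\mathrm{cal}(g)/\xi<0$. Together with Lemma 3, this shows that every $g$ satisfies
$$A_g-\mathrm{cal}(g)/\xi\le\mathrm{Val}_{4s,q}(W^h)+7\eta .$$
By Lemma 2, every efficient $D$ therefore has a distiller with
$$\Pr[D(\mathsf{tr})=r]\le\mathbb E\big[\mathrm{Val}_{4s,q}(W^h)\big]+9\eta.\tag{2}$$
The choices are made in order: first $M$, then $D$, then the distiller.

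**Proof of Theorem 1.** Take $11\eta\le\delta$, and combine (1), Lemma 1 and (2). ∎

**Proof of Theorem 2.** Use Bob's message as a public key. To encrypt a bit, Alice sends $m$ and the bit XOR $r$. By (1), Bob decrypts correctly with probability at least $(1+\alpha)/2-o(1)$.

For a uniform bit, the masked bit is uniform and independent of $(\mathsf{tr},r)$. An adversary thus gives a decoder $D$ with the same success probability: supply a random masked bit, and XOR it with the adversary's guess. By (2), this probability is at most $(1+\beta)/2+9\eta$. For small $\eta$, Fact 1 applies. ∎

## 6 Security Analysis

### 6.1 Privacy Budgets

Fix a metric $d$ on $V$, and let $0\le\varepsilon=O(\log\lambda)$.

**Definition 4.** A scheme is *$\varepsilon$-private* if, for every efficient $\mathcal A$ holding $\tilde\theta$ and known plaintext, and all $i,v,v'$,
$$\Pr[\mathcal A(\mathsf{Enc}_k(i,v))=1]\le e^{\varepsilon d(v,v')}\Pr[\mathcal A(\mathsf{Enc}_k(i,v'))=1]+\mathrm{negl}(\lambda).$$
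A channel is *$\varepsilon$-private* if always $W_i(z|v)\le e^{\varepsilon d(v,v')}W_i(z|v')$. Let $\mathrm{OPT}_{t,q}(\varepsilon)$ be the supremum of $\mathrm{Val}_{t,q}$ over such channels.

The first notion is computational and the second is statistical. The quantity $\mathrm{OPT}$ involves no key and no scheme.

**Lemma 4.** *If $C$ is $\varepsilon$-private, then for every distiller and every inverse polynomial $\zeta$,*
$$\mathbb E\big[\mathrm{Val}_{t,q}(W^h)\big]\le\mathrm{OPT}_{t,q}(\varepsilon+\zeta)+o(1).$$

**Corollary 1.** *Under the hypotheses of Theorem 1, an $\varepsilon$-private scheme satisfies*
$$\mathrm{acc}(C)\le\mathrm{OPT}_{4s,q}(\varepsilon+\zeta)+\delta$$
*for every inverse polynomial $\zeta$ and all large $\lambda$.*

In particular, suppose the reply is a constant number of vocabulary tokens, as in a multiple-choice benchmark. Then, unconditionally, the scheme has no constant accuracy advantage over the best data-only scheme with essentially the same budget.

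### 6.2 Two-Token Tasks

Take $V=\{0,1\}$ and $d(0,1)=1$. The next two results also apply to larger vocabularies, by using only two of their tokens.

In the *retrieval task*, the prompt has $L$ uniform payload bits followed by a uniform address of $\log L$ bits. The answer is the addressed bit. Here $L$ is a power of two with $\lambda\le L\le\mathrm{poly}(\lambda)$.

**Corollary 2.** *Fix constants $\varepsilon\ge0$ and $\gamma<\log(1+e^{-\varepsilon})$. If an $\varepsilon$-private token-wise scheme with $s\le L^\gamma$ has retrieval accuracy $1/2+\Omega(1)$, then PKE exists.*

**Corollary 3.** *Let $f:\{0,1\}^\ell\to\{0,1\}$ depend on all its variables. Suppose a stateless, CPA-secure, secret-key bit encryption scheme evaluates $f$ homomorphically with $O(\ell\log\lambda)$ output bits. Suppose the result decrypts correctly with probability $1/2+\Omega(1)$ on every input. Then PKE exists.*

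The length in Corollary 3 is tight. By Theorem 3, one-way functions handle every efficient $f$ with $\ell\cdot\omega(\log\lambda)$ output bits, by forwarding every input. The proofs for this section are in Appendix D.

## 7 Discussion and Future Work

**The Restrictions Are Needed.** Encoders that read a constant-size window are covered, by treating windows as tokens. Two other relaxations are not.

**Proposition 1.** *Assume one-way functions. The conclusion of Theorem 1 fails for some scheme and task if either*

1. *the tokens of a prompt may share a nonce, or*
2. *the vocabulary may have size $O(\lambda^2)$.*

The proof is in Appendix E.

**Scope.** The distiller's running time has an exponent that depends on $n$. Theorem 1 is therefore a barrier to constructions, and it does not supply a practical attack. The matching strategy may be inefficient and need not be the original LLM. We leave open whether io-PKE can be replaced by PKE for arbitrarily small constant gaps.

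## 8 Conclusion

For a fixed vocabulary and under known plaintext, token-wise covariant obfuscation offers noise, forwarding, and nothing more, unless it implies infinitely-often public-key encryption. A design that aims higher must leave this setting or implement that primitive, whatever weight transformation it uses.

## A Proof of Lemma 1

### A.1 Short Replies

Condition on $(\tilde\theta,\mathsf T)$, and let $\pi$ be the law of $(m,r)$. This pair is then independent of $k$, so Bob succeeds with probability at most $\sum_m\max_v\pi(m,v)$.

The decoder $D$ runs Alice's step $S$ times, obtaining an empirical law $\hat\pi$. On reply $m$, it outputs a maximizer of $\hat\pi(m,\cdot)$. Since
$$\mathbb E\|\hat\pi-\pi\|_\infty\le\mathbb E\|\hat\pi-\pi\|_2\le S^{-1/2},$$
it loses at most $2^{s+1}S^{-1/2}$. For $s=O(\log\lambda)$, a polynomial $S$ makes this at most $\eta$.

### A.2 General Replies

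Suppose no efficient $D$ has the stated property. We construct io-PKE.

For every integer $c$, there are infinitely many $\lambda$ at which no circuit of size $\lambda^c$ meets the bound. Choose one for each $c$, in increasing order, to form a set $\Lambda$. Every efficient $D$ then fails at all large $\lambda\in\Lambda$.

**A nearly optimal forecaster.** A *forecaster* efficiently maps $\mathsf{tr}$ to a sparse nonnegative vector $p$, indexed by $\{0,1\}^b$, with sum at most 1. Its loss is $\mathbb E\|e_r-p\|_2^2$, where $e_r$ is a standard basis vector.

Let $L^*$ be the infimum, over forecasters, of the lower limit of the loss along $\Lambda$. Put $\gamma=\eta^2/100$. Choose a forecaster $p$ whose loss is below $L^*+\gamma^2$ on an infinite set $\Lambda'\subseteq\Lambda$.

We claim that every efficient map from $\mathsf{tr}$ to a sparse vector $\Phi$ with $\|\Phi\|_2\le1$ satisfies
$$\mathbb E\langle\Phi,e_r-p\rangle\le2\gamma\qquad\text{for all large }\lambda\in\Lambda'.\tag{3}$$

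Otherwise, project $p+\gamma\Phi$ onto the convex set of nonnegative vectors with sum at most 1. This projection subtracts a common nonnegative threshold and clips at zero, so it is efficient and preserves sparsity. It does not increase the distance to $e_r$. The new loss is infinitely often at most
$$L^*+\gamma^2-4\gamma^2+\gamma^2<L^*,$$
contradicting the definition of $L^*$.

Let $D$ output the index of a largest coordinate of $p$. Applying (3) to $\Phi=-e_{D(\mathsf{tr})}$ gives, for large $\lambda\in\Lambda'$,
$$\mathbb E[p_y]\le\mathbb E\big[\max_vp_v\big]\le\Pr[D(\mathsf{tr})=r]+2\gamma\le\Pr[y=r]-\eta/2.\tag{4}$$

**The encryption scheme.** The public key is Bob's message. To encrypt $\mu\in\{\pm1\}$, Alice performs her step and picks a uniform $w\in\{0,1\}^b$. Write $\chi_w(v)=(-1)^{\langle w,v\rangle}$. She samples a sign $\sigma$ with mean
$$\tfrac12\langle\chi_w,e_r-p\rangle\in[-1,1]$$
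and sends $(m,w,\mu\sigma)$. Bob outputs $\mu\sigma\chi_w(y)$.

By orthogonality of characters and (4), his correlation with $\mu$ is
$$\mathbb E[\sigma\chi_w(y)]=\tfrac12\big(\Pr[y=r]-\mathbb E[p_y]\big)\ge\eta/4 .$$

**Security.** For uniform $\mu$, the sign $u=\mu\sigma$ is uniform and independent of $(\mathsf{tr},w,\sigma)$. An adversary $\mathcal A$ has correlation $\mathbb E[\sigma\cdot u\mathcal A(\mathsf{tr},w,u)]$ with $\mu$. Fix the best $u$ and the best coins. This gives an efficient sign function $\varphi_{\mathsf{tr}}(w)$, and the correlation is at most
$$\mathbb E[\sigma\varphi_{\mathsf{tr}}(w)]=\tfrac12\mathbb E\langle\hat\varphi_{\mathsf{tr}},e_r-p\rangle .$$

Apply Fact 2 and shrink each coordinate toward zero by $\gamma/2$, stopping at zero. Call the result $\Phi$, and replace it by $0$ if its Euclidean norm exceeds 1.

When the algorithm succeeds, $|\Phi_v|\le|\hat\varphi_{\mathsf{tr}}(v)|$ for every $v$. By Parseval's identity no replacement then occurs, and $\|\Phi-\hat\varphi_{\mathsf{tr}}\|_\infty\le\gamma$. When it fails, this distance is at most 2.

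Since $\|e_r-p\|_1\le2$, inequality (3) bounds the adversary's correlation by $\frac12(2\gamma+2\gamma+4\gamma)=4\gamma$. As $4\gamma<(\eta/4)^2$, Fact 1 gives io-PKE along $\Lambda'$. ∎

## B Proof of Lemma 2

Condition on $(k,\tilde\theta)$. For a test $\varphi(i,c,v)$, define
$$\Gamma_g(\varphi)=\sum_i\mathbb E\Big[\varphi(i,c,v)-\sum_ug_u(i,c)\varphi(i,c,u)\Big],$$
where $v$ is uniform and $c\leftarrow\mathsf{Enc}_k(i,v)$. Given $g$, the learner builds two tests from fresh known plaintext.

**The hybrid test.** Order the $\ell M$ table entries, and pick one entry $(i^*,j^*)$ uniformly. Fill the earlier entries as in a real table and the later entries as in a $g$-table. Sample and store $(x,r)$ and all coins of Alice and $D$.

Set $\varphi'(i,c,v)=1$ if $i=i^*$ and $D$ outputs $r$ when the chosen entry is $(v,c)$. Set it to $0$ otherwise. The hybrids telescope, so
$$\mathbb E\,\Gamma_g(\varphi')=\frac{A_{\rm real}-A_g}{\ell M}.$$
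The sampled labels are stored, so evaluating $\varphi'$ does not call $g$.

**The calibration test.** Let $\Delta_i(z,v)=W^h_i(z|v)-\overline W_i(z|v)$. Polynomially many samples give an estimate $\hat\Delta$ with $\mathbb E\|\hat\Delta-\Delta\|_1\le\eta\xi/2$. Set
$$\varphi''(i,c,v)=\operatorname{sgn}\hat\Delta_i(h(i,c),v).$$
Then $n\Gamma_g(\varphi'')=\langle\operatorname{sgn}\hat\Delta,\Delta\rangle\ge\|\Delta\|_1-2\|\hat\Delta-\Delta\|_1$. Its expectation is at least $\mathrm{cal}(g)-\eta\xi$.

The combined test $\varphi=\ell M\varphi'+(n/\xi)\varphi''$ is bounded in absolute value by $G=\ell M+n/\xi$. It satisfies
$$\mathbb E\,\Gamma_g(\varphi)\ge A_{\rm real}-A_g+\mathrm{cal}(g)/\xi-\eta.\tag{5}$$

**Learning.** Put $\beta=\eta/(\ell Gn)$ and $H=\beta^{-2}$. For $t=1,\dots,H$, define
$$g^t_v(i,c)\propto\prod_{t'<t}\big(1+\beta\varphi^{t'}(i,c,v)/G\big),$$
and build the test $\varphi^t$ from $g^t$ as above.

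Apply Fact 3 separately at each $(i,c)$. Average over the true pair $(v,c)$, and sum over $i$. This gives
$$\frac1H\sum_t\Gamma_{g^t}(\varphi^t)\le\ell G\beta(1+\ln n)\le\eta .$$
The learner outputs $g^t$ for a uniform $t$. Inequality (5) now gives the claimed bound.

To evaluate $g^t$ at $(i,c)$, compute $g^1,\varphi^1,g^2,\dots$ in order at that same point. Each step needs $n$ runs of a stored experiment and one lookup in a stored estimate. All numbers have polynomial bit length, so the circuit has polynomial size. ∎

## C Proof of Lemma 3

### C.1 Three Auxiliary Lemmas

**Lemma 5.** *Let an event have probability $\pi>0$ under a law $Q$. Consider two experiments.*

- *Draw $M$ independent samples from $Q$. Choose an index $J$ uniformly among those in the event, or $J=1$ if there are none.*
- *Choose $J$ uniformly. Draw sample $J$ from $Q$ conditioned on the event, and draw the others from $Q$.*

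*The two laws of the samples together with $J$ are at TV distance at most $1/(2\sqrt{M\pi})$.*

*Proof.* Let $X$ count the samples in the event. In the second experiment the samples have density $X/(M\pi)$ relative to the first, and $J$ has the same conditional law. The distance is $\frac12\mathbb E|X/(M\pi)-1|$. Apply Cauchy–Schwarz and $\operatorname{Var}X\le M\pi$. ∎

Call a set $K$ of vectors *spread outside $I$* if a uniform $J\in K$ has two properties. First, $J_I$ is constant. Second, $\Pr[J_S=j_S]\le R^{-|S|}$ for every $S$ disjoint from $I$ and every $j_S$.

**Lemma 6.** *Let $\Omega=\prod_i\Omega_i$ with every $|\Omega_i|\ge N$, and let $F:\Omega\to\{0,1\}^s$. All but an $\eta$ fraction of $\Omega$ can be partitioned into classes on which $F$ is constant. Each class is spread outside some $I$ with*
$$|I|\le\frac{s+\log(1/\eta)}{\log(N/R)} .$$

*Proof.* Process each fibre of $F$. While its remaining part $X$ has measure at least $\eta2^{-s}$ in $\Omega$, choose an inclusion-maximal $I$ for which some $j_I$ has $\Pr_{J\in X}[J_I=j_I]\ge R^{-|I|}$. The empty set qualifies, so such an $I$ exists. Remove the class $K=\{J\in X:J_I=j_I\}$.

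Maximality makes $K$ spread outside $I$. Its measure is at least $\eta2^{-s}R^{-|I|}$ and at most $N^{-|I|}$, which bounds $|I|$. The leftover parts have total measure at most $\eta$. ∎

**Lemma 7.** *Let labels $a_{ij}\sim p_{ij}$ be independent. Let $K$ be spread outside $I$, and suppose $p_{iJ_i}(x_i)\ge1/B$ for all $J\in K$ and all $i$. Draw $J$ uniformly from $K$.*

*Let $Q_{\rm all}$ be the law of the labels after setting $a_{iJ_i}=x_i$ for every $i$. Let $Q_I$ be their law after doing so only for $i\in I$. Then $\mathrm{TV}(Q_{\rm all},Q_I)\le\eta$.*

*Proof.* The likelihood ratio of $Q_{\rm all}$ to $Q_I$ is
$$\mathbb E_J\prod_{i\notin I}\frac{\mathbf 1[a_{iJ_i}=x_i]}{p_{iJ_i}(x_i)} .$$
With $J,J'$ independent and uniform in $K$, its second moment under $Q_I$ is at most
$$\mathbb E\prod_{i\notin I}\big(1+B\,\mathbf 1[J_i=J'_i]\big)=\sum_{S\cap I=\emptyset}B^{|S|}\Pr[J_S=J'_S]\le(1+B/R)^\ell\le e^{\eta^2}.$$
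Hence the distance is at most $\frac12\sqrt{e^{\eta^2}-1}\le\eta$. ∎

### C.2 Selecting Ciphertexts by Noisy Tokens

Condition on $(x,r)$. The rows, together with their indices $J_i$, are then independent. Fix a row $i$, put $v=x_i$, and drop $i$ from the notation.

Write $W=W^h$ and $P(z)=\Pr_{c\sim P}[h(c)=z]$. Since $P$ encodes a uniform token, $W(z|v)\le nP(z)$. Let $\bar g_v(z)$ be the mean of $g_v(c)$ given $h(c)=z$, so that $\overline W(z|v)=nP(z)\bar g_v(z)$.

We modify the row in three steps.

**Step 1.** In a $g$-table, label $v$ has probability $\pi=\mathbb E_P[g_v]$. Calibration gives $|n\pi-1|\le\xi$, so $\pi\ge1/(2n)$.

By Lemma 5, we may instead choose $J$ uniformly, set $a_J=v$, and draw $c_J$ with probabilities $P(c)g_v(c)/\pi$. The TV cost is at most $\frac12\sqrt{2n/M}\le\xi/2$.

**Step 2.** Generate $c_J$ instead by drawing $z\sim W(\cdot|v)$ and then sampling from $P$ conditioned on $h(c)=z$. Compare the four measures
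$$\frac{P(c)g_v(c)}{\pi},\qquad nP(c)g_v(c),\qquad nP(c)\bar g_v(h(c)),\qquad\frac{P(c)W(h(c)|v)}{P(h(c))}.$$
Their consecutive $\ell_1$ distances are at most $\xi$, $n/B$ and $\xi$. The first and third bounds use calibration. The second holds because $g_v$ varies by at most $1/B$ on a level set of $h$. The TV cost is at most $3\xi/2$.

**Step 3.** Draw all $M$ ciphertexts from $P$, independently of $z$. Choose $J$ uniformly from $\Omega(z)=\{j:h(c_j)=z\}$. As before, set $a_J=v$ and draw the other labels from $g$. By Lemma 5, the TV cost is at most
$$\sum_z\frac{W(z|v)}{2\sqrt{MP(z)}}\le\frac n2\sqrt{\frac{|Z|}M}\le\frac\xi2 .$$

Call the row *bad* if the $v$-th coordinate of $z$ is zero, or if $|\Omega(z)|<N$.

The first event forces $\bar g_v(z)<1/B$. By calibration, it has probability at most $\xi+n/B=2\xi$.

For the second event, suppose first that $z\sim P$. Among $M+1$ independent samples of $h(c)$, at most $N|Z|$ have a value that occurs at most $N$ times. By symmetry, the event has probability at most $N|Z|/M$. Under $W(\cdot|v)$ it therefore has probability at most $nN|Z|/M\le\xi/2$.

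The three costs and the two bad events total at most $5\xi$ per row. So in the modified experiment, with probability at least $A_g-5\eta$, no row is bad and $D$ outputs $r$.

### C.3 The Strategy

The parties share the ciphertext array $(c_{ij})$ of Step 3 and the coins of $\mathsf{Eval}$. These are independent of the prompt and its noise. They define the function
$$F(J)=\mathsf{Eval}(\tilde\theta,c_{1J_1},\dots,c_{\ell J_\ell}).$$

**Server.** Given the noisy prompt $z$, form $\Omega=\prod_i\Omega_i(z_i)$. Give up if some factor has fewer than $N$ elements. Otherwise apply Lemma 6 and draw $J$ uniformly from $\Omega$. Give up if $J$ lies in no class. If its class is spread outside $I$, send $m=F(J)$ and $J_I$, and forward the positions $I$.

**Client.** Draw all labels independently from $g$. Set $a_{iJ_i}=x_i$ for $i\in I$. Run $D$ on $\tilde\theta$, the resulting table and $m$.

**Accuracy.** The probability that no row is bad and $J$ lies in no class is at most $\eta$. Outside these events, condition on $(x,r)$, the shared randomness, $z$ and the class.

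The reply $m$ is now fixed. Since no row is bad, $g_{x_i}(i,c_{iJ_i})\ge1/B$ throughout the class. The labels have law $Q_{\rm all}$ in the modified experiment and law $Q_I$ in the strategy. By Lemma 7, the strategy has accuracy at least $A_g-7\eta$.

**Cost.** Lemma 6 gives $|I|\le(s+\log(1/\eta))/(2\kappa\log\lambda)$. If $I$ is nonempty and $\lambda$ is large, this forces $s\ge\log(1/\eta)$. Hence $|I|\le q$ in all cases. The message has at most $s+q\lceil\log M\rceil\le4s$ bits. ∎

## D Proofs for Section 6

**Proof of Lemma 4.** We may decrease $\zeta$ so that $\zeta\le1/(\lambda\ell)$. Let $d_0$ be the least distance between distinct tokens, and put $\vartheta=\zeta^2d_0/|Z|$. For a tuple $(i,z,v,v')$, define
$$X=W^h_i(z|v)-e^{\varepsilon d(v,v')}W^h_i(z|v').$$

An adversary runs the distiller and estimates $X$ within $\vartheta/4$, failing with probability at most $2^{-\lambda}$. This is efficient because $e^{\varepsilon d(v,v')}$ is polynomially bounded. It accepts a challenge $c$ if the estimate exceeds $\vartheta/2$ and $h(i,c)=z$. Its excess in Definition 4 is
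$$\mathbb E\big[X\cdot\mathbf 1[\text{estimate}>\vartheta/2]\big]\ge\vartheta\Pr[X>\vartheta]-\mathrm{negl}(\lambda).$$
So $\Pr[X>\vartheta]$ is negligible, even for the worst tuple at each $\lambda$. By a union bound, all tuples have $X\le\vartheta$ except with negligible probability.

In that case, let $W'=(1-\zeta)W^h+\zeta/|Z|$. Every entry of $W'$ is at least $\zeta/|Z|$, so for $v\ne v'$,
$$W'_i(z|v)\le e^{\varepsilon d(v,v')}W'_i(z|v')+\vartheta\le e^{\varepsilon d(v,v')}(1+\zeta d_0)\,W'_i(z|v').$$
Thus $W'$ is $(\varepsilon+\zeta)$-private. Replacing $W^h$ by $W'$ changes any accuracy by at most $\ell\zeta=o(1)$. ∎

Corollary 1 follows from Lemma 4 and Theorem 1 with $\delta/2$.

**Proof of Corollary 2.** Choose $\gamma'$ with $\gamma<\gamma'<\log(1+e^{-\varepsilon})$. Consider an $(\varepsilon+1/\lambda)$-private channel and a $(4s,q)$-strategy. Condition on the noisy address. For large $\lambda$, each address has posterior probability at most
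$$(1+e^{-\varepsilon-1/\lambda})^{-\log L}\le L^{-\gamma'}.$$

Let $U$ consist of the message, $I$, and the forwarded payload bits. Under this conditioning, $U$ and the payload are jointly independent of the address. The client's answer is a function of $U$ and the address.

The variable $U$ has at most $2^{4s}(2\ell+1)^q=2^{O(s)}$ values. The payload bits are independent, so their mutual informations with $U$ sum to $O(s)$. The information about the addressed bit therefore averages $O(sL^{-\gamma'})$.

By Pinsker's and Jensen's inequalities, the accuracy is at most $1/2+O(\sqrt{sL^{-\gamma'}})=1/2+o(1)$. Apply Lemma 4 and Theorem 2. ∎

**Proof of Corollary 3.** The encryption scheme is a $0$-private token-wise scheme, with any evaluation key as $\tilde\theta$. For each $i$, hard-wire two inputs that differ only at position $i$ and have different values of $f$. The task picks a uniform $i$ and a uniform member $x$ of its pair, and sets $r=f(x)$. The scheme has accuracy at least $(1+\alpha)/2$ for a constant $\alpha>0$.

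For $\zeta=1/(\lambda\ell)$, a $\zeta$-private channel can be replaced by one that ignores its input, at total TV cost $o(1)$. The forwarded set is then independent of $i$. If it misses $i$, the answer is uniform given the client's view. Hence
$$\mathrm{OPT}_{4s,q}(\zeta)\le\frac12+\frac q{2\ell}+o(1).$$
Since $s=O(\ell\log\lambda)$, a large constant $\kappa$ gives $q/\ell\le\alpha^2/2$. Apply Lemma 4 and Theorem 2. ∎

## E Proofs of Theorem 3 and Proposition 1

One-way functions give pseudorandom functions, denoted $F_k$ in this appendix.

**Proof of Theorem 3.** Encode token $v$ at position $i$ as
$$\big(z,\ \rho,\ v+F_k(\rho)\bmod n\big),$$
where $z\sim W_i(\cdot|v)$ and $\rho$ is a uniform $\nu$-bit nonce. The server returns the strategy's message, the set $I$, and the last two components at the positions in $I$. The client decrypts these and finishes the strategy.

Nonces collide with negligible probability. The last two components of all encodings are therefore jointly indistinguishable from uniform, even given the noisy prompts. ∎

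**Proof of Proposition 1.** *Shared nonce.* Send a fresh $\lambda$-bit nonce $\rho$ and the bits $x_i\oplus F_k(\rho,i)$. The server returns $\rho$ and the XOR of these bits. This computes the parity of $\ell=\lambda^2$ uniform bits, with $s=\lambda+1$ and semantic security.

As in Lemma 4, every distilled channel is almost independent of its input. Since $q<\ell$, its expected value is at most $1/2+o(1)$.

*Growing vocabulary.* Take a prime $p\in[\lambda,2\lambda]$. Index $p^3$ positions by the polynomials $j$ of degree at most 2 over $\mathbb F_p$. A token is a triple $(y,S,e)$, where $y$ is a bit, $S\subseteq\{1,\dots,\lambda\}$ has size at most 2, and $e\in\{0,1\}^S$. There are $O(\lambda^2)$ tokens.

The task draws a uniform position $u$. For $j\ne u$, set $S_j=\{a\le\lambda:j(a)=u(a)\}$, and set $S_u=\emptyset$. All $y_j$ and $e_j$ are uniform and independent. Define
$$w_a=\bigoplus_{j:\,a\in S_j}e_j(a).$$
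Append $O(\lambda)$ tokens with $S=\emptyset$ whose bits spell $u$ and $w$. The answer is $y_u$.

To encode $(y,S,e)$, sample $\lambda$-bit ciphertexts $(\rho,y\oplus F_k(\rho))$ until one agrees with $e$ on $S$. Allow $\lambda$ trials, so that failure is negligible. The server returns the appended ciphertexts and the array
$$m(a,a')=\bigoplus_{j:\,j(a)=a'}c_j(a),\qquad a\le\lambda,\ a'\in\mathbb F_p .$$
Thus $s=O(\lambda^2)$. The client decrypts $u$ and $w$, recovers $c_u(a)=m(a,u(a))\oplus w_a$, and decrypts $y_u$. The accuracy is $1-o(1)$.

Encodings are indistinguishable from uniform strings conditioned on agreeing with $e$ on $S$. Let $W^\circ$ be the channel obtained by applying the distilled circuit $h$ to these ideal strings. The entries of $W^h-W^\circ$ can be estimated efficiently. They are therefore smaller than any inverse polynomial, except with negligible probability. We may replace $W^h$ by $W^\circ$ at cost $o(1)$.

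Under $W^\circ$, the noisy prompt is independent of $u$, because each $e_j$ is uniform. Moreover, $y_u$ is independent of $u$, the noisy prompt and all other tokens jointly. A strategy forwards position $u$ with probability at most $q/p^3=o(1)$, and otherwise it can only guess. Hence $\mathbb E[\mathrm{Val}_{4s,q}(W^h)]\le1/2+o(1)$. ∎
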